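# Admissible Scales of Bivariate Covariance Functions of Pólya Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate covariance model is often built from three rescaled copies of one correlation function. For the exponential function, any three scales permit a nonzero cross-correlation. For the spherical function in $\mathbb R^3$, Moreva and Schlather showed that the scales must coincide. We ask what lies between these extremes among the functions of Pólya type, that is, the scale mixtures of Euclid's hat in $\mathbb R^n$. We prove that either all pairs of scale ratios are admissible, or the admissible pairs form a set of Hausdorff dimension zero. When the cross-covariance has the scale of one marginal, the admissible ratios are the positive elements of $1+A$ for a subring $A$ of $\mathbb R$, and we determine all countable rings that occur. In $\mathbb R^3$, almost every sum of two spherical structures admits only equal scales, whereas almost every sum of three or more admits exactly the odd integer ratios. Two structures with ranges $1$ and $\sqrt2$ admit a dense set of quadratic integers.

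*Keywords:* cross-covariance function; Diophantine approximation; Euclid's hat; multivariate geostatistics; nested spherical model.

## 1 Introduction

Two spatial variables, such as the grades of two metals in a deposit, can be correlated and yet vary over different distances. A joint model for them needs more than one scale parameter. A common choice is to take an isotropic correlation function $\psi$ in $\mathbb R^n$ and to set

$$
\mathbf C(r)=\begin{bmatrix}\sigma_1^2\,\psi(s_{11}r)&\rho\sigma_1\sigma_2\,\psi(s_{12}r)\\ \rho\sigma_1\sigma_2\,\psi(s_{12}r)&\sigma_2^2\,\psi(s_{22}r)\end{bmatrix},\qquad \sigma_i>0,\ s_{ij}>0. \tag{1}
$$

The model is valid if $\mathbf C(\|\cdot\|)$ is positive definite in $\mathbb R^n$. Validity depends on the scales only through

$$p=s_{11}/s_{12},\qquad q=s_{22}/s_{12}.$$

We call $(p,q)$ *admissible* if (1) is valid for some $\rho\ne0$, and we write $P(\psi)$ for the set of admissible pairs. The set

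$$S(\psi)=\{p:(p,1)\in P(\psi)\}$$

describes the models whose cross-covariance has the scale of the second marginal. We call $\psi$ *flexible* if $P(\psi)=(0,\infty)^2$, and *rigid* if $P(\psi)=\{(1,1)\}$.

Models of the form (1) are surveyed by Genton and Kleiber (2015). Gneiting, Kleiber and Schlather (2010) find the exact validity region for the Matérn family, whose members are flexible. Conditions for Wendland functions are given by Daley, Porcu and Bevilacqua (2015) and Bachoc et al. (2020). A ratio $p$ belongs to $S(\psi)$ exactly when $\psi(r)-\varepsilon\psi(r/p)$ is positive definite for some $\varepsilon>0$. Such differences are studied for particular families by Porcu, Zastavnyi and Bevilacqua (2016) and Faouzi et al. (2018).

The closest work is that of Moreva and Schlather (2016). They give sufficient conditions for validity when the marginals are of Pólya type, meaning that they belong to the class $H_n$ of functions

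$$
\psi(r)=\int_{(0,\infty)}h_n(r/a)\,G(da) \tag{2}
$$

with $G$ a probability measure (Gneiting, 1999). Here $h_n$ is Euclid's hat, the normalized self-convolution of the indicator of a ball of unit diameter. It is the tent, circular and spherical model for $n=1,2,3$, respectively. The class $H_1$ consists of the continuous convex correlation functions that vanish at infinity. The exponential function belongs to every $H_n$.

Moreva and Schlather also prove that the spherical model is rigid in $\mathbb R^3$, by comparing the zeros of the spectral densities. Thus $H_3$ contains both flexible and rigid functions. Which other sets of scales can a function of Pólya type admit? To our knowledge this has not been asked. The comparison of zeros cannot settle it, because the spectral density of a mixture (2) usually has none.

In Section 2 we show that the admissible ratios are governed by subrings of $\mathbb R$, and we classify the countable sets $S(\psi)$. The ring structure gives a dichotomy through the solution of the Erdős–Volkmann ring problem by Edgar and Miller (2003); see also Bourgain (2003). We then compute the ring for nested models, which are the finite mixtures used in geostatistics.

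Section 3 treats the double spherical model. Its behaviour depends on how well the ratio of the two ranges is approximated by quotients of Bessel zeros. These quotients, and their approximation properties, are familiar from the two-radius theorems of Zalcman (1972), Berenstein and Gay (1986) and Volchkov (1995). The use of the asymptotics of the zeros for rational and quadratic ratios comes from that literature.

## 2 Admissible scales for models of Pólya type

Throughout, $\psi\in H_n$ and validity refers to $\mathbb R^n$ with the same $n$. The spectral density of (2) is

$$
f(u)=\frac1{v_nu^n}\int J_{n/2}(au/2)^2\,G(da),\qquad u>0, \tag{3}
$$

where $v_n$ is the volume of the unit ball and $J_{n/2}$ is the Bessel function. Put

$$d=4/\gcd(4,n-1),$$

so that $d=1,4,2$ for $n=1,2,3$. A *subring* of $\mathbb R$ is an additive subgroup closed under multiplication; it need not contain $1$. For a subring $A$ we write

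$$\Sigma(A)=(1+A)\cap(0,\infty),\qquad \Sigma(A)^2=\Sigma(A)\times\Sigma(A).$$

**Theorem 1.** *For every $\psi\in H_n$ there are subrings $A\subset A'$ of $\mathbb R$ such that*

$$S(\psi)=\Sigma(A),\qquad \Sigma(A)^2\subset P(\psi)\subset\Sigma(A')^2,$$

*and exactly one of the following holds.*

*(i) $A=\mathbb R$, and $\psi$ is flexible.*

*(ii) $A'\times A'$, and hence $P(\psi)$, has Hausdorff dimension zero. Each of $A$ and $A'$ either meets $\mathbb Z$ exactly in $d\mathbb Z$ or equals $\{0\}$. The latter requires $n\ge2$.*

*Case (i) holds if and only if*

$$
\inf_{u>0}\ \frac{f(u)}{\int_1^2f(su)\,ds}>0. \tag{4}
$$

All theorems are proved in Appendix B, using estimates for Euclid's hat from Appendix A. For any correlation function, $S(\psi)$ is closed under multiplication. The additive structure is what the Pólya property contributes. For $n=1$ it comes from the classical subadditivity of the square root of a variogram. For $n\ge2$ it rests on a quantitative form of the rigidity of $h_n$, whose proof uses the irrationality of $\pi^2$.

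**Corollary 1.** *Let $\psi\in H_n$.*

*(a) Unless $\psi$ is flexible, the values of $s_{11}/s_{22}$ in valid models with $\rho\neq0$ form a set of Hausdorff dimension zero.*

*(b) If $S(\psi)\ne\{1\}$, then $S(\psi)$ contains $1+d,\,1+2d,\dots$*

*(c) Let $n\not\equiv1\pmod4$. If $(2,q)$ is admissible for one value of $q$, then $\psi$ is flexible.*

Part (a) holds because $(p,q)\mapsto p/q$ is locally Lipschitz. In (b) we have $d\in A$. In (c) we have $1\in A'$ and $d>1$, which excludes case (ii).

**Remark 1.** The dichotomy fails outside $H_n$. For the Gaussian model, Corollary 2 of Moreva and Schlather (2016) gives $S(\psi)=[1,\infty)$.

**Remark 2.** On the line, integer ratios come with an explicit correlation. If $\psi\in H_1$ and $p,q\in\mathbb N$, then (1) is valid for $\rho^2\le1/(pq)$. For integrable $\psi$ this bound is also necessary. The proof follows equation (10).

### 2.1 Models with prescribed scale ratios

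For countable rings, Theorem 1 lists every restriction.

**Theorem 2.** *Let $n\ge1$.*

*(a) For every countable subring $A$ with $A\cap\mathbb Z=d\mathbb Z$, there is a $\psi\in H_n$ with $P(\psi)=\Sigma(A)^2$.*

*(b) There is a $\psi\in H_n$ that is not flexible and for which $S(\psi)$ is uncountable.*

The countable sets $S(\psi)$ are therefore exactly the sets $\Sigma(A)$ in (a), together with $S(h_n)=\{1\}$ when $n\ge2$. For example, some convex correlation function on the line admits $(p,q)$ if and only if $p$ and $q$ are rational. Another does so if and only if they are algebraic. Part (b) shows that dimension zero in Theorem 1 cannot be improved to countability.

### 2.2 Bivariate nested models

A nested model has the form

$$
\psi(r)=\sum_{i=1}^m g_i\,h_n(r/a_i), \tag{5}
$$

with distinct ranges $a_i>0$ and positive weights $g_i$ that sum to one. We call the ranges *resonant* if every integer relation $\sum k_ia_i=0$ satisfies $d\mid\sum k_i$. Rationally independent ranges are resonant, and so are all ranges when $d=1$. Define

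$$
\Gamma_0=\Big\{\sum k_ia_i:\ k_i\in\mathbb Z,\ d\mid\sum k_i\Big\},\qquad A_0=\{\alpha\in\mathbb R:\ \alpha a_i\in\Gamma_0\text{ for all }i\}. \tag{6}
$$

**Theorem 3.** *Let $\psi$ be given by (5).*

*(a) If $n\ge2$ and $f$ has a zero, then $\psi$ is rigid.*

*(b) If $f$ has no zero and the ranges are not resonant, then $\psi$ is flexible.*

*(c) Let the ranges be resonant. Then $A_0$ is a ring of algebraic integers of degree at most $m$, and $P(\psi)\subset\Sigma(A_0)^2$. Equality holds if $n=1$ or if*

$$
\inf_{u>0}\,(1+u)^{n+3}f(u)>0. \tag{7}
$$

*If $n\ge2$ and (7) fails, then $S(\psi)=\{1\}$.*

This gives $S(\psi)$ for every nested model, and the answer does not depend on the weights. It also gives $P(\psi)$, except in the last case of (c) when $f$ has no zero. The next theorem gives $P(\psi)$ for typical ranges.

**Theorem 4.** *For Lebesgue almost all $(a_1,\dots,a_m)$ and all weights, the following hold.*

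*(a) If $n\ge2$ and $m\le2$, the model (5) is rigid.*

*(b) If $n=1$ or $m\ge3$, then $(p,q)$ is admissible if and only if $p,q\in\{1,\,1+d,\,1+2d,\dots\}$.*

Thus a typical sum of three spherical structures in $\mathbb R^3$ admits the ratios $1,3,5,\dots$ A typical sum of three circular structures in $\mathbb R^2$ admits the ratios $1,5,9,\dots$

## 3 Example: the double spherical model

Let $n=3$, so that $h_3(r)=1-\frac32r+\frac12r^3$ for $r\le1$ and $h_3(r)=0$ for $r>1$. Consider

$$\psi(r)=g\,h_3(r/a_1)+(1-g)\,h_3(r/a_2),\qquad 0<g<1,\quad a_1\ne a_2.$$

**Corollary 2.** *In each case of Table 1, the model (1) is valid in $\mathbb R^3$ for some $\rho\ne0$ if and only if $p$ and $q$ both belong to the listed set.*

**Table 1.** Admissible scale ratios for the double spherical model. Fractions are in lowest terms.

| Ratio $a_2/a_1$ | Admissible values of $p$ and $q$ |
|---|---|
| $l/k$ with $k$ or $l$ even | all positive numbers |
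| $l/k$ with $k$ and $l$ odd | $1,3,5,\dots$ |
| $\sqrt2$ | $i+j\sqrt2>0$ with $i$ an odd and $j$ an even integer |
| almost every ratio | $1$ |

With ranges of 200 m and 1300 m, any three scales can be used in (1). With ranges of 200 m and 1400 m, both $p$ and $q$ must be odd integers. The first, second and fourth cases of Table 1 are each dense. Hence an arbitrarily small change in the ranges can turn a valid model with unequal scales into one that is invalid for every $\rho\ne0$.

## Appendix A. Euclid's hat

For nonnegative functions on $(0,\infty)$, we write $g\lesssim h$ if $g\le Ch$ with $C$ independent of the variable. We write $g\asymp h$ if also $h\lesssim g$. The distance from $x$ to $\mathbb Z$ is $\langle x\rangle$. Put

$$\kappa=\frac{n-1}4,\qquad c=\frac{n^2-1}{8\pi^2},\qquad Y=\kappa+\mathbb Z,\qquad z(y)=y-\frac cy.$$

The order of $\kappa$ in $\mathbb R/\mathbb Z$ is $d$. Let

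$$M(x)=\min(x^n,1/x),\qquad \phi(x)=|J_{n/2}(\pi x)|\big/\sqrt{M(x)}.$$

The function $\phi$ is bounded and continuous, has isolated zeros, and has a positive limit at $0$. The first two terms of Hankel's expansion (Watson, 1944, §7.21) give

$$
\phi(x)=\frac{\sqrt2}\pi\,\Big|\sin\pi\Big(x+\frac cx-\kappa\Big)\Big|+O(x^{-2}),\qquad x\ge1. \tag{8}
$$

Along a sequence $x\to\infty$ with $\phi(x)=o(1/x)$, there are therefore $y\in Y$ such that

$$
y=x+c/x+o(1/x),\qquad x=z(y)+o(1/x). \tag{9}
$$

We compare $\phi$ with

$$
w(x)=\begin{cases}\langle x\rangle/\min(1,x),&n=1,\\ \langle x-\kappa\rangle+\min(1,1/x),&n\ge2.\end{cases}
$$

**Lemma 1.**

*(a) If $n=1$, then $w\asymp\phi$. If $n\ge2$, then $w(x)\asymp\phi(x)+\min(1,1/x)$.*

*(b) Let $s=\sum k_is_i>0$ be a finite sum with $s_i>0$, $k_i\in\mathbb Z$ and $\sum k_i\equiv1\pmod d$. Then $w(sx)\lesssim\sum w(s_ix)$.*

*(c) If $k\in\mathbb N$ is not divisible by $d$, then $w(x)+w((1+k)x)\gtrsim1$.*

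*(d) If $I\subset(0,\infty)$ is a compact interval of positive length, then $\int_I\phi(sx)^2ds\asymp1$.*

*Proof.* (a) We have $|\sin\pi x|\asymp\langle x\rangle$. For $n=1$, use $J_{1/2}(\pi x)^2=2\sin^2(\pi x)/(\pi^2x)$. For $n\ge2$, both sides are comparable to $1$ on $(0,1]$, and (8) applies on $[1,\infty)$.

(b) Since $sx-\kappa\equiv\sum k_i(s_ix-\kappa)\pmod1$, we have $\langle sx-\kappa\rangle\le\sum|k_i|\langle s_ix-\kappa\rangle$. Dilations change $\min(1,x)$ and $\min(1,1/x)$ by bounded factors.

(c) Here $n\ge2$, and $(1+k)\langle x-\kappa\rangle+\langle(1+k)x-\kappa\rangle\ge\langle k\kappa\rangle\ge1/4$.

(d) The integral is positive and continuous in $x$. It has a positive limit at $0$, and by (8) it tends to $|I|/\pi^2$ at infinity. ∎

The next lemma is the quantitative form of rigidity. The function $\phi$ cannot be much smaller than $1/x$ along a whole geometric progression.

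**Lemma 2.** *Let $n\ge2$, $s>0$ and $s\ne1$. There is a $k\in\mathbb N$ with $w(x)\lesssim\sum_{i=0}^k\phi(s^ix)$.*

*Proof.* Denote the sum by $\Phi_k(x)$. We first show that $\liminf_{x\to\infty}x\Phi_3(x)>0$. Otherwise, by (9), along some sequence $x\to\infty$ there are $y_0,\dots,y_3\in Y\subset\frac14\mathbb Z$ with

$$y_i=s^ix+cs^{-i}/x+o(1/x).$$

It follows that $y_iy_j=s^{i+j}x^2+c(s^{i-j}+s^{j-i})+o(1)$. With $\tau=s+1/s>2$, we obtain

$$y_0y_2-y_1^2\to c(\tau^2-4),\qquad y_0y_3-y_1y_2\to c\,\tau(\tau^2-4).$$

Both limits are nonzero and lie in the closed set $\frac1{16}\mathbb Z$. Hence $\tau$ is rational, and then so is $c$. This contradicts the irrationality of $\pi^2$.

We can now choose $0<x_1<x_0$ so that $\phi$ is bounded away from zero on $(0,x_1]$, and $x\Phi_3(x)$ is bounded away from zero on $[x_0,\infty)$. Choose $k\ge3$ with $s^{k-3}x_1\ge x_0$ if $s>1$, and with $s^kx_0\le x_1$ if $s<1$. Then the continuous function $\Phi_k$ is positive on $[x_1,x_0]$. Thus $\Phi_k(x)\gtrsim\min(1,1/x)$ on $(0,\infty)$. Since also $\Phi_k\ge\phi$, Lemma 1(a) completes the proof. ∎

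## Appendix B. Proofs of the main results

Put $F(t)=\int J_{n/2}(\pi at)^2G(da)$. By (3), the spectral density of $\psi(s\,\cdot)$ is $v_n^{-1}u^{-n}F(u/(2\pi s))$. By Cramér's theorem (Cramér, 1940), the model (1) is valid if and only if its matrix of spectral densities is positive semidefinite almost everywhere. As $F$ is continuous, this means

$$
\rho^2F(t)^2\le F(t/p)\,F(t/q)\qquad\text{for all }t>0. \tag{10}
$$

For $n=1$ and $p\in\mathbb N$, the bound $|\sin px|\le p|\sin x|$ gives $F(t)\le pF(t/p)$. If moreover $\psi$ is integrable, then $F(t)/t\to2\int a\,G(da)<\infty$ as $t\to0$. These two facts prove Remark 2.

For general $n$, put $\bar F(t)=\int M(at)\,G(da)$. For bounded continuous $g\ge0$, define

$$[g](t)=\frac1{\bar F(t)}\int g(at)^2M(at)\,G(da).$$

We have $M(sx)\asymp M(x)$, uniformly for $s$ in compact subsets of $(0,\infty)$. With the same uniformity,

$$
\bar F(st)\asymp\bar F(t),\qquad [g(s\,\cdot)](t)\asymp[g](st). \tag{11}
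$$

Let $D=[\phi]=F/\bar F$ and $V=[w]$. Both are bounded and continuous, and $D\lesssim V$ by Lemma 1(a). By (10) and (11),

$$
(p,q)\in P(\psi)\iff D(t)^2\lesssim D(t/p)\,D(t/q). \tag{12}
$$

We apply Lemmas 1 and 2 to $D$ and $V$ by squaring the inequalities, averaging them, and using (11).

The next lemma is the theorem of Edgar and Miller (2003) in the form that we need. We repeat their argument so as to cover the Cartesian square.

**Lemma 3.** *If $E\ne\mathbb R$ is a $\sigma$-compact subring of $\mathbb R$, then $E\times E$ has Hausdorff dimension zero.*

*Proof.* We use two facts about Borel sets (Mattila, 1995, Chapters 8 and 9). Hausdorff dimension is superadditive under Cartesian products. A subset of $\mathbb R^k$ of dimension greater than one has a projection onto a line with positive Lebesgue measure.

Suppose that $\dim(E\times E)>0$. Then $\dim E^k>1$ for some $k$, so some group $r_1E+\dots+r_kE$ has positive measure. By Steinhaus's theorem this group is $\mathbb R$. Choose such a representation of $\mathbb R$ with $k$ minimal.

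The map $(b_i)\mapsto\sum r_ib_i$ is then injective on $E^k$. Indeed, if $\sum r_ib_i=0$ and, say, $b_k\ne0$, then $r_kb_kE\subset\sum_{i<k}r_iE$. This gives $\mathbb R=b_k\mathbb R\subset\sum_{i<k}r_iE$, contrary to minimality.

The first coordinate of the inverse map is an additive map from $\mathbb R$ onto $E\neq\{0\}$. Its preimages of closed sets are $\sigma$-compact, so it is measurable and hence linear. Therefore $E=\mathbb R$, a contradiction. ∎

**Proof of Theorem 1.** *Step 1: two semigroups.* By (12),

$$S:=S(\psi)=\{s>0:\ D(st)\lesssim D(t)\}.$$

Define also

$$S'=\{s>0:\ D(st)\lesssim D(t)^\delta\text{ for some }\delta\in(0,1]\}.$$

Since $D$ is bounded, the exponent $\delta$ may always be decreased. Both sets contain $1$ and are closed under multiplication. From (12) we get

$$S\times S\subset P(\psi)\subset S'\times S',$$

where the second inclusion holds with $\delta=1/2$. The set $S'$ is the union of the compact sets

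$$K_j=\{s\in[1/j,j]:\ D(st)\le jD(t)^{1/j}\text{ for all }t>0\},\qquad j\in\mathbb N.$$

*Step 2: the rings.* Let $T$ be $S$ or $S'$. If $n\ge2$ and $T=\{1\}$, put $A_T=\{0\}$. In every other case,

$$
V\lesssim D^\delta\quad\text{for some }\delta\in(0,1],\text{ with }\delta=1\text{ if }T=S. \tag{13}
$$

For $n=1$ this is Lemma 1(a). For $n\ge2$, take $s\in T\setminus\{1\}$. Lemma 2 gives $V(t)\lesssim\sum_{i=0}^kD(s^it)$, and each $s^i$ lies in $T$, so (13) follows.

Now let $s=\sum k_is_i>0$ with $s_i\in T$, $k_i\in\mathbb Z$ and $\sum k_i\equiv1\pmod d$. By Lemma 1(b) and (13),

$$D(st)\lesssim V(st)\lesssim\sum V(s_it)\lesssim\sum D(s_it)^\delta.$$

Hence $s\in T$. Let $A_T$ be the set of finite sums $\sum k_is_i$ with $s_i\in T$, $k_i\in\mathbb Z$ and $d\mid\sum k_i$. It contains $d$, and it is a ring because $T$ is closed under multiplication. We have just shown that $\Sigma(A_T)\subset T$. Conversely, $s-1\in A_T$ for every $s\in T$. Thus $T=\Sigma(A_T)$.

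Put $A=A_S$ and $A'=A_{S'}$. Then $A\subset A'$, and $A'$ is $\sigma$-compact because $S'$ is.

*Step 3: the flexible case.* If $\inf D>0$, then $S=(0,\infty)$, so $A=A'=\mathbb R$. Conversely, suppose that $A'=\mathbb R$. Then $S'=(0,\infty)$, and by Baire's theorem some $K_j$ contains a compact interval $I$ of positive length. Lemma 1(d) gives

$$1\lesssim\int_ID(st)\,ds\le j\,|I|\,D(t)^{1/j},$$

so $\inf D>0$. By Lemma 1(d) and (11), the quotient in (4) is comparable to $D(u/2\pi)$. Thus (4) is equivalent to $\inf D>0$.

*Step 4: the remaining case.* Let $\inf D=0$. Then $A'\ne\mathbb R$, and Lemma 3 gives $\dim(A'\times A')=0$. Suppose that $A_T\ne\{0\}$, so that $d\mathbb Z\subset A_T$ and (13) holds. If $A_T$ contained a positive integer $k$ not divisible by $d$, then $1+k\in T$. Lemma 1(c) and (13) would give

$$1\lesssim V(t)+V((1+k)t)\lesssim D(t)^{\delta'}$$

for some $\delta'>0$, contrary to $\inf D=0$. Hence $A_T\cap\mathbb Z=d\mathbb Z$. ∎

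Suppose now that $\int a^{-1}G(da)<\infty$, and let $\tilde G$ be the probability measure proportional to $a^{-1}G(da)$. We have $xM(x)\le1$, with equality for $x\ge1$. Dominated convergence and (8) give

$$D(t)=\frac2{\pi^2}\int\sin^2\pi(at-\kappa)\,\tilde G(da)+o(1),\qquad t\to\infty.$$

The measures $G$ and $\tilde G$ have the same null sets. Hence, for any sequence $t_k\to\infty$,

$$
D(t_k)\to0\iff\langle at_k-\kappa\rangle\to0\text{ in }G\text{-probability}. \tag{14}
$$

The definition of resonance and formula (6) extend to countably many ranges, with finite sums throughout.

**Lemma 4.** *Let $G$ be purely atomic, with resonant atoms $a_1,a_2,\dots$, and let $\int a^{-1}G(da)<\infty$. Then $P(\psi)\subset\Sigma(A_0)^2$.*

*Proof.* Let $p>0$ with $p\notin\Sigma(A_0)$. It suffices to show that $p\notin S'$. There is a $j$ with $b=(p-1)a_j\notin\Gamma_0$.

Let $\Gamma$ be the additive group generated by the atoms. By resonance, $\chi(\sum k_ia_i)=\kappa\sum k_i$ defines a homomorphism $\Gamma\to\mathbb R/\mathbb Z$ with kernel $\Gamma_0$. As $\mathbb R/\mathbb Z$ is divisible, $\chi$ extends to a homomorphism on $\mathbb R$, not necessarily continuous. We may assume $\chi(b)\ne0$. Indeed, if $\chi(b)=0$, then $b\notin\Gamma$, and we add to $\chi$ a homomorphism that vanishes on $\Gamma$ but not at $b$.

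Kronecker's theorem states that, for rationally independent $\beta_1,\dots,\beta_l$ and any $t_0$, the points $(\beta_1t,\dots,\beta_lt)$ with $t>t_0$ are dense modulo one (Hardy and Wright, 1979, Theorem 444). Apply it to a basis of the group generated by $b$ and the first $k$ atoms, for each $k$. We obtain $t_k\to\infty$ such that, modulo one,

$$a_it_k\to\kappa\ \text{ for all }i,\qquad pa_jt_k\to\kappa+\chi(b)\ne\kappa.$$

By (14), $D(t_k)\to0$ while $D(pt_k)\not\to0$. Hence $p\notin S'$. ∎

**Proof of Theorem 2.** (a) Choose a probability measure $\mu$ on $\Sigma(A)$ that charges every point and satisfies $\int a^{-1}\mu(da)\le3/2$. This is possible by putting most of the mass at $1$. Let $\mu_k$ be the law of a product of $k$ independent variables with law $\mu$, and set

$$G=\sum_{k\ge1}2^{-k}\mu_k.$$

The set of atoms of $G$ is $\Sigma(A)$, and $\int a^{-1}G(da)\le\sum(3/4)^k<\infty$. For $s\in\Sigma(A)$, restricting the last factor to the value $s$ gives $F(t)\ge\frac12\mu(\{s\})F(st)$. Hence $\Sigma(A)^2\subset P(\psi)$.

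Every atom lies in $1+A$, so $\sum k_ia_i\in\sum k_i+A$. Since $A\cap\mathbb Z=d\mathbb Z$, the atoms are resonant and $\Gamma_0\subset A$. Since $1$ is an atom, $A_0\subset\Gamma_0$. Lemma 4 gives $P(\psi)\subset\Sigma(A)^2$.

(b) We use the standard device of a product measure that changes little under coordinate shifts. Let $X_1,X_2,\dots$ be independent with

$$\mathbb P(X_j=l)=(1-\lambda_j)\lambda_j^l,\qquad l\ge0,\quad\lambda_j=1-2^{-j}.$$

Then $\mathbb EX_j<2^j$. Choose positive integers $L_k$ with $\mathbb P(\max_{j\le k}X_j\le L_k)\ge1-1/k$. Starting from $t_0=1$, choose integers $N_k\equiv1\pmod d$ and define $t_k$ recursively by

$$N_k\ge4^kt_{k-1},\qquad t_k=(1+\kappa)(N_1\cdots N_k)^{L_k}.$$

Put $s_j=1+d/N_j$, $W=\prod_js_j^{X_j}$ and $W_k=\prod_{j\le k}s_j^{X_j}$. Then

$$\mathbb E\big[t_k\log(W/W_k)\big]\le t_k\sum_{j>k}2^jd/N_j\le d\,2^{-k}.$$

So $1\le W<\infty$ almost surely, and $t_k(W-W_k)\le Wt_k\log(W/W_k)\to0$ in probability. Let $G$ be the law of $W$.

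With probability at least $1-1/k$, the number $t_kW_k$ is $1+\kappa$ times an integer congruent to $1$ modulo $d$, and so it lies in $Y$. By (14), $D(t_k)\to0$. Hence $\psi$ is not flexible.

For any sequence $\epsilon_j\in\{0,1\}$, the law of $(X_j+\epsilon_j)_j$ is at most $K=\prod\lambda_j^{-1}<\infty$ times the law of $(X_j)_j$. This is immediate on cylinder sets and extends to all Borel sets. Therefore $F(st)\le KF(t)$ for $s=\prod s_j^{\epsilon_j}$, so that $s\in S(\psi)$. Since $N_j\ge d$ and $N_{j+1}\ge16N_j$, we have

$$\log s_k\ge\frac d{2N_k}>\sum_{j>k}\log s_j.$$

Thus different sequences $(\epsilon_j)$ give different values of $s$. ∎

**Proof of Theorem 3.** For the model (5), $\bar F\asymp M$. Hence

$$D(t)\asymp\sum_i\phi(a_it)^2,\qquad V(t)\asymp\sum_iw(a_it)^2,\qquad f(u)\asymp(1+u)^{-n-1}D(u/2\pi).$$

In particular, $D$ is bounded away from zero near $t=0$.

(a) For $n\ge2$, $V$ is strictly positive. If $D$ has a zero, (13) cannot hold. So $S'=\{1\}$, and $\psi$ is rigid.

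(b) Take a relation $\sum k_ia_i=0$ with $d\nmid\sum k_i$. Then

$$\sum|k_i|\langle a_it-\kappa\rangle\ge\Big\langle\kappa\sum k_i\Big\rangle\ge\frac14.$$

By (14), $\liminf_{t\to\infty}D(t)>0$. Since $D$ has no zero, $\inf D>0$.

(c) Each $\alpha\in A_0$ maps the group $\Gamma$ generated by the ranges into $\Gamma_0\subset\Gamma$. Hence $A_0$ is a ring, and $\alpha$ is an eigenvalue of an $m\times m$ integer matrix. The inclusion for $P(\psi)$ is Lemma 4.

Condition (7) says that $D(t)\gtrsim\min(1,t^{-2})$. For $n\ge2$, this is equivalent to $V\lesssim D$ by Lemma 1(a). For $n=1$, $V\lesssim D$ always holds.

Suppose that $V\lesssim D$, and let $p\in\Sigma(A_0)$. For each $i$, we can write $pa_i=\sum_jk_{ij}a_j$ with integers satisfying $\sum_jk_{ij}\equiv1\pmod d$. Lemma 1(b) gives

$$D(pt)\lesssim V(pt)\lesssim V(t)\lesssim D(t).$$

So $p\in S(\psi)$, and $P(\psi)=\Sigma(A_0)^2$. If instead $V\lesssim D$ fails, then (13) forces $S(\psi)=\{1\}$. ∎

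**Proof of Theorem 4.** If $m=1$, then $A_0=d\mathbb Z$ and $f$ has zeros, so Theorem 3 gives the claim. Let $m\ge2$. Almost all ranges are algebraically independent, and such ranges are resonant. For $\alpha\in A_0$, write $\alpha a_1=\sum k_ja_j$ and $\alpha a_2=\sum l_ja_j$. The identity

$$a_2\sum k_ja_j=a_1\sum l_ja_j$$

forces $k_j=0$ for $j\ne1$. Hence $A_0=d\mathbb Z$, which settles the case $n=1$.

Let $n\ge2$. A common rescaling of the ranges does not change $P(\psi)$, so we take $a_1=1$.

*The case $m\ge3$.* We verify (7) for almost all ranges. If $D$ has a zero, then $a_2$ is a quotient of Bessel zeros, and there are only countably many of these. If $\liminf_{t\to\infty}t^2D(t)=0$, then by (9) there are infinitely many large $y_1\in Y$ for which some positive $y_2,\dots,y_m\in Y$ satisfy

$$|a_i-z(y_i)/z(y_1)|\le y_1^{-2},\qquad i=2,\dots,m.$$

Restrict $(a_2,\dots,a_m)$ to a compact cube in $(0,\infty)^{m-1}$. For a given $y_1$, there are $O(y_1)$ possible values of each $y_i$. The inequalities therefore hold on a set of measure $O(y_1^{-(m-1)})$. This is summable, and the Borel–Cantelli lemma gives (7) almost everywhere.

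*The case $m=2$.* Put $\theta=a_2$ and fix $q\in\Sigma(d\mathbb Z)$. Note that $qY\subset Y$. We claim that for almost every $\theta$ there is a sequence of pairs $y_1,y_2\in qY$, tending to infinity, with

$$
\theta-z(y_2)/z(y_1)=o(y_1^{-2}). \tag{15}
$$

For small $\varepsilon>0$, let $B_\varepsilon$ be the set of irrational $\theta>0$ such that

$$|\theta-z(y_2)/z(y_1)|\ge\varepsilon y_1^{-2}\quad\text{for all }y_1,y_2\in qY\cap[1/\varepsilon,\infty).$$

It suffices to show that $B_\varepsilon$ is a null set. For irrational $\theta$ and any real $\gamma$, there are infinitely many $k\in\mathbb N$ with $|k\theta-l-\gamma|<3/k$ for some $l\in\mathbb Z$ (Hardy and Wright, 1979, Theorem 440). Take $\gamma=\kappa-\theta\kappa$, $y_1=q(k+\kappa)$ and $y_2=q(l+\kappa)$. Then

$$|\theta-z(y_2)/z(y_1)|\le Cy_1^{-2},\qquad C=C(\theta,q,n).$$

The interval of radius $(C+\varepsilon)y_1^{-2}$ about $\theta$ thus contains an open interval of radius $\varepsilon y_1^{-2}$ that misses $B_\varepsilon$. No point of $B_\varepsilon$ is a Lebesgue density point, and the claim follows.

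Now take a transcendental $\theta$ for which (15) holds for every $q\in\Sigma(d\mathbb Z)$. Suppose that $(p,q)$ is admissible and $p\ne1$. By Theorem 3, $p,q\in\Sigma(d\mathbb Z)$. Along the sequence (15), put $t=z(y_1)$. Then

$$a_it=y_i-c/y_i+o(1/t),\qquad i=1,2.$$

For $\lambda\in\{1,\,p,\,p/q\}$ we have $\lambda y_i\in Y$, so (8) gives

$$\phi(\lambda a_it)=\sqrt2\,c\,|\lambda-1/\lambda|\,/\,y_i+o(1/t).$$

Along this sequence, therefore,

$$D(t)=o(t^{-2}),\qquad D(pt)\asymp t^{-2},\qquad D(pt/q)=O(t^{-2}).$$

This contradicts the inequality $D(pt)^2\lesssim D(t)D(pt/q)$ from (12). Hence $p=1$, and by symmetry $q=1$. ∎

**Proof of Corollary 2.** The last row of Table 1 is Theorem 4(a). For the other rows we apply Theorem 3, with $d=2$, $\kappa=1/2$ and $c=\pi^{-2}$. The positive zeros of $J_{3/2}$ solve $\tan x=x$, and all of them exceed $4$.

*Rational ratios.* Let $a_1=k$ and $a_2=l$ be distinct and coprime. The equation $\tan x=x$ is equivalent to $e^{2ix}=(1+ix)/(1-ix)$. If $kx$ and $lx$ were both positive zeros, then

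$$\Big(\frac{1+ikx}{1-ikx}\Big)^l=\Big(\frac{1+ilx}{1-ilx}\Big)^k.$$

The two rational functions have different poles, so $x$ would be algebraic. Then $e^{2ikx}$ would also be algebraic, contrary to the Hermite–Lindemann theorem. Thus $f$ has no zero.

Every integer relation between the ranges is a multiple of $la_1-ka_2=0$. If $k$ or $l$ is even, the ranges are not resonant and $\psi$ is flexible. If both are odd, the ranges are resonant and $\Gamma_0=A_0=2\mathbb Z$.

In the second case it remains to check (7). If $t^2D(t)\to0$ along a sequence $t\to\infty$, then (9) gives $y_i\in\frac12\mathbb Z$ with

$$
y_i=a_it+c/(a_it)+o(1/t),\qquad i=1,2. \tag{16}
$$

Then $ly_1-ky_2=c(l/k-k/l)/t+o(1/t)$ is eventually nonzero and tends to zero. This is impossible in $\frac12\mathbb Z$, so (7) holds.

*The ratio $\sqrt2$.* Let $a_1=1$ and $a_2=\sqrt2$. The ranges are resonant, and

$$\Gamma_0=\{i+j\sqrt2:\ i,j\in\mathbb Z,\ i+j\text{ even}\},\qquad A_0=2\mathbb Z[\sqrt2].$$

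Relation (16) would give $2y_1^2-y_2^2\to2/\pi^2$, which is impossible in $\frac14\mathbb Z$. Hence $\liminf_{t\to\infty}t^2D(t)>0$.

Finally, we exclude zeros of $f$. A positive zero $x$ of $J_{3/2}$ satisfies $x+\arctan(1/x)=\pi j/2$ for an integer $j$. Squaring, and using $v-v^3/3\le\arctan v\le v$ for $v\geq 0$, gives

$$|x^2+2-\pi^2j^2/4|\le x^{-2}<1/16.$$

If $x$ and $\sqrt2\,x$ were both zeros, some integer multiple of $\pi^2/4=2.467\ldots$ would lie within $3/16$ of $2$. There is no such multiple. Thus $f$ has no zero, and (7) holds. ∎
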